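\documentclass[12pt]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\av}[1]{\langle #1\rangle}

\title{On the maximal entropy of densities with log-normal moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berg and Pedersen recently found a density with the moments of the standard
log-normal density whose entropy is larger by about $2.83\cdot10^{-16}$. We prove
that the largest possible gain, among densities on the positive half-line, lies
between $0.05$ and $0.07$. For the log-normal density with parameter $\sigma$ we
find the exact asymptotic behaviour of the largest gain, both as $\sigma\to0$ and
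as $\sigma\to\infty$.
\end{abstract}

\section{Introduction and main results}

All probability densities in this paper live on $(0,\infty)$, and the entropy of
such a density $f$ is
$$
H[f]:=-\int_0^\infty f(x)\log f(x)\,dx,
$$
cf.\ \cite{CT}. For $\sigma>0$ the log-normal density
$$
g_\sigma(x)=\frac{1}{\sigma\sqrt{2\pi}}\,e^{-V(x)},\qquad
V(x)=\log x+\frac{\log^2x}{2\sigma^2},
$$
has moments $m_k=\exp(k^2\sigma^2/2)$ and entropy
$H[g_\sigma]=\frac12\log(2\pi e\sigma^2)$.

Let $\mathcal C_\sigma$ be the set of densities with the moments $m_0,m_1,\ldots$.
It has been known since Stieltjes \cite{St} that $\mathcal C_\sigma$ is infinite,
because it contains
\begin{equation}\label{eq:SC}
g_\sigma(x)\left[1+r\sin(2\pi\sigma^{-2}\log x)\right],\quad -1\le r\le 1.
\end{equation}
In the terminology of \cite{Sto} this is a Stieltjes class. Many other solutions of
the moment problem can be found in \cite{Chr}. We shall study
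$$
H_{\max}(\sigma):=\sup_{f\in\mathcal C_\sigma}H[f],\qquad
\Delta(\sigma):=H_{\max}(\sigma)-H[g_\sigma].
$$

Entropy in general indeterminate moment problems is the subject of \cite{NT1} and
\cite{B}. Novi Inverardi and Tagliani \cite[Theorem 2]{NT2} asserted that the
log-normal density attains the supremum. Berg and Pedersen \cite{BP} refuted this.
For $\sigma=1$ they expanded the entropy of \eqref{eq:SC} in powers of $r$ and found
that its maximum exceeds $H[g_1]$ by approximately $2.83\cdot 10^{-16}$. We know of
no better lower bound for $\Delta(1)$ in the literature.

This leaves open whether the log-normal density is at least very nearly optimal. Our
purpose is to find the size of the gain over the whole of $\mathcal C_\sigma$. For
$\sigma=1$ it is fourteen orders of magnitude larger than the gain in \cite{BP}.

\begin{thm}\label{thm:one}
We have $0.05<\Delta(1)<0.07$. A density in $\mathcal C_1$ with entropy larger than
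$H[g_1]+0.05$ is obtained by adding an explicit step function to $g_1$.
\end{thm}

At both ends of the parameter range the gain can be determined asymptotically.

\begin{thm}\label{thm:large}
As $\sigma\to\infty$,
$$
H_{\max}(\sigma)=1+\frac{\sigma^2}{2}-e^{-\sigma^2}+O\big(e^{-2\sigma^2}\big).
$$
In particular
$\Delta(\sigma)=\sigma^2/2-\log\sigma+\frac12\log\frac{e}{2\pi}+o(1)$.
\end{thm}

\begin{thm}\label{thm:small}
As $\sigma\to0$,
\begin{equation}\label{eq:small}
\Delta(\sigma)=(1+o(1))\,\frac{A}{\sigma}
\Big(\log\frac1\sigma\Big)^{1/\eta}e^{-c_0/\sigma^2},
\qquad A=\frac{\eta\lambda}{\sqrt{2\pi}}\Big(\frac2\kappa\Big)^{1/\eta},
\end{equation}
where the positive constants $c_0,\eta,\kappa,\lambda$ are given in
Lemma~\ref{thm:const}.
\end{thm}

\begin{cor}\label{thm:cor}
(i) The largest gain of entropy within the class \eqref{eq:SC} is positive for every
$\sigma$, but it is $o(\Delta(\sigma))$ both as $\sigma\to0$ and as
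$\sigma\to\infty$.

(ii) If $f_\sigma\in\mathcal C_\sigma$ and $H_{\max}(\sigma)-H[f_\sigma]\to0$ as
$\sigma\to\infty$, then $m_1f_\sigma(m_1x)\to e^{-x}$ in $L^1(0,\infty)$.
\end{cor}

To describe the constants we put, for $c>0$ and $b\in\R$,
$$
Q_c(t)=\max\Big\{\frac{t^2}2-c,\ \frac12\Big(\frac{t^2}2-c\Big)\Big\},\qquad
\omega_b(t)=\frac{1}{\pi\sqrt{e^{t-b}-1}}\quad(t>b),
$$
and we use the mean value
$$
\av{F}_b=\int_b^\infty F(t)\omega_b(t)\,dt
=\frac2\pi\int_0^{\pi/2}F(b-2\log\cos\theta)\,d\theta .
$$

\begin{lemma}\label{thm:const}
The minimum $M(c)=\min_b\av{Q_c}_b$ is attained at a unique point $b(c)$, and $M$
has a unique zero $c_0$. The numbers $b_0=b(c_0)$ and $\tau_0=\sqrt{2c_0}$ satisfy
$-\tau_0<b_0<0$. Let $p(t)=1/2$ for $t<\tau_0$ and $p(t)=1$ for $t\ge\tau_0$, and
define $\eta,\kappa,\lambda$ by
\begin{equation}\label{eq:const}
\eta=\av{p}_{b_0},\quad \kappa=-\av{p(t)te^{-t}}_{b_0},\quad
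\av{t+p\log(\lambda\omega_{b_0}/2)}_{b_0}=0.
\end{equation}
Then $\kappa>0$, the functions $b(c)$ and $M(c)$ are $C^\infty$ near $c_0$, and
$M'(c_0)=-\eta$.
\end{lemma}

The following approximate values are only for orientation and are not used in the
proofs:
\begin{align*}
c_0&\approx2.451, & b_0&\approx-1.756, & 1/\eta&\approx1.839,\\
\kappa&\approx1.977, & \lambda&\approx15.76, & A&\approx3.49.
\end{align*}
For the class \eqref{eq:SC} the exponent corresponding to $c_0$ is
$4\pi^2\approx39.48$. We do not obtain a closed formula for $\Delta(\sigma)$ at a
fixed $\sigma$.

Several classical ideas enter the proof of Theorem~\ref{thm:small}. Outer functions
are used as in Szeg\H{o}'s extremal problem \cite{Sz} and in Krein's criterion for
indeterminacy, cf.\ \cite{Sch}. The minimization over $b$ is a version of the
Mhaskar--Saff method for locating the support of an equilibrium measure \cite{ST}.
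The discretization of a potential by zeros at barycentres is taken from Totik
\cite{T}. What is particular to the entropy is that the dual problem is quadratic
for $|\log x|<\tau_0$, but linear and one-sided for $\log x>\tau_0$. This is the
reason for the two branches of $Q_c$.

\section{Proofs}

We write $g=g_\sigma$, $\Lambda(y)=-y\log y$ and
$$
\ell(h)=(1+h)\log(1+h)-h=h^2\int_0^1\frac{1-s}{1+sh}\,ds,\quad h\ge-1.
$$
The quotient $\ell(h)/h^2$ is decreasing. It equals $1$ at $h=-1$, is less than
$0.55$ at $h=-1/4$, equals $1/2$ at $h=0$ and exceeds $1/3$ at $h=1$.

If $g+\nu$ is a density and $V\nu$ is integrable, then integration of the identity
\begin{equation}\label{eq:point}
\Lambda(g+\nu)-\Lambda(g)+\nu=-\nu\log g-g\,\ell(\nu/g)
\end{equation}
gives
\begin{equation}\label{eq:gain}
H[g+\nu]-H[g]=\int V\nu\,dx-\int g\,\ell(\nu/g)\,dx.
\end{equation}
Upper bounds come from the inequality $\Lambda(f)\le Ff+e^{-F}-f$. For a density $f$
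and a real function $F$ with $Ff$ integrable it yields Gibbs' inequality
\begin{equation}\label{eq:Gibbs}
H[f]\le\int Ff\,dx+\int e^{-F}dx-1.
\end{equation}
Finally, put $q=e^{-\sigma^2}$. A density $f$ belongs to $\mathcal C_\sigma$ if and
only if $\tilde f(x)=m_1f(m_1x)$ has the moments $s_k=q^{-k(k-1)/2}$, and
$H[f]=H[\tilde f]+\sigma^2/2$.

\medskip
{\bf Proof of Corollary~\ref{thm:cor}:}
By \eqref{eq:gain} the gain of \eqref{eq:SC} lies between $\alpha r-\beta r^2$ and
$\alpha r-\beta r^2/3$, where $\alpha=2\pi e^{-2\pi^2/\sigma^2}$ and
$\beta=(1-e^{-8\pi^2/\sigma^2})/2$. Its maximum is therefore positive, at most
$2\pi$, and of order $e^{-4\pi^2/\sigma^2}$ as $\sigma\to0$. If $2\pi$ is replaced
by $\pi$ in \eqref{eq:SC}, the densities still belong to $\mathcal C_\sigma$, and
the maximal gain is of order $e^{-\pi^2/\sigma^2}$. Together with
Theorem~\ref{thm:large} this gives (i).

In (ii), the relative entropy of $\tilde f_\sigma$ with respect to $e^{-x}$ is
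$1-H[\tilde f_\sigma]$. It tends to zero by Theorem~\ref{thm:large}, and Pinsker's
inequality applies. $\square$

\medskip
{\bf Proof of Theorem~\ref{thm:one}:}
Here $q=1/e$. For the upper bound let
$$
Y(x)=(88-182x+50x^2-x^3)/1000,\qquad F(x)=x-Y(x).
$$
Then $\int Ye^{-x}dx=0$ and $\int Y^2e^{-x}dx=0.00676$, and for $f\in\mathcal C_1$
$$
\int Y\tilde f\,dx=(50e-e^3-94)/1000>0.0218 .
$$
On $[0,8]$ convexity gives $Y\le Y(8)=1.32$, so $e^Y\le1+Y+0.82Y^2$ there. The
right-hand side is positive for all $x$. Since $F(8)=6.68$ and $F'>1/3$ everywhere,
$$
\int_0^\infty e^{-F}dx\le1+0.82\cdot0.00676+3e^{-6.68}<1.0094 .
$$
By \eqref{eq:Gibbs} we get $H[\tilde f]<0.9876$. As $H[g]>1.4189$, it follows that
$\Delta(1)<0.07$.

For the lower bound let $(q;q)_j=(1-q)\cdots(1-q^j)$ and
$$
e_j=\frac{(-1)^jq^{j(j+1)/2}}{(q;q)_j},\qquad T_n=\sum_{j\ge\max(n,0)}e_j .
$$
Euler's identity \cite{GR} states that $\sum_je_jz^j=\prod_{j\ge1}(1-zq^j)$, which
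vanishes at $z=q^{-k-1}$ for $k\ge0$. Hence all moments of
$\sum_je_j1_{(0,yq^{-j})}$ are zero for any $y>0$. (See \cite{OT} for related
$q$-analogues of Stieltjes classes.) We combine the cases
$y=e^{-5/2},e^{-3/2},e^{-1/2}$. Let $I_0=(0,e^{-5/2})$ and
$I_n=[e^{n-7/2},e^{n-5/2})$ for $n\ge1$, and let $\nu$ take the value
$$
\nu_n=0.4\,T_n+0.5\,T_{n-1}+0.16\,T_{n-2}
$$
on $I_n$. Then all moments of $\nu$ vanish.

We have $\nu_0=0.53469\ldots$ and $\nu_1=0.13469\ldots$. For a constant $\nu>0$ the
left-hand side of \eqref{eq:point} is a convex function of $g$. By Jensen's
inequality, its integral over an interval does not increase when $g$ is replaced by
its mean value. This gives
$$
\begin{array}{c|c|c}
\text{interval}&\int g\,dx&\text{lower bound for the integral of \eqref{eq:point}}\\
\hline
(0,e^{-3})&0.0013499&0.03787\\
(e^{-3},e^{-5/2})&0.0048598&0.01643\\
I_1&0.0605975&0.01334
\end{array}
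$$
For $n\ge2$ the mean value of $-\log g$ on $I_n$ is
$$
a_n=\tfrac12\log(2\pi)-\tfrac38+\tfrac12(n-2)^2
+(n-3)\big(\tfrac12\coth\tfrac12-1\big),
$$
and
$$
w_n:=\int_{I_n}\frac{\nu^2}{g}\,dx
=\nu_n^2\sqrt{2\pi}\,e^{-2}\int_{n-3/2}^{n-1/2}e^{v^2/2}\,dv .
$$
The first values, with $w_n$ rounded upwards, are
$$
\begin{array}{c|r|r|r|r}
n&\nu_n\quad&\nu_n|I_n|\quad&a_n\quad&w_n\quad\\ \hline
2&-0.1325149&-0.0508063&0.461962&0.01070\\
3&-0.0379624&-0.0395641&1.043939&0.00446\\
4&0.0115181&0.0326304&2.625915&0.00607\\
5&-0.0007055&-0.0054329&5.207892&0.00097\\
6&0.0000139&0.0002899&8.789869&0.00005
\end{array}
$$
so that $\sum_{n=2}^6\nu_n|I_n|a_n>-0.00484$.

On $I_n$, $n\ge2$, we have $g\ge g(e^{n-5/2})>0.58\,q^{(n-1)(n-2)/2}$. Thus
$\nu/g>-1/4$ on $I_2\cup I_3$. The series for $T_n$ is alternating and
$(q;q)_n>1/2$, so $|T_n|\le2q^{n(n+1)/2}$. Hence
$$
|\nu_n|\le0.34\,q^{(n-1)(n-2)/2},\quad n\ge5,
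$$
and $|\nu|<g$ on these intervals. It follows that $g+\nu\in\mathcal C_1$. It also
follows that the intervals with $n\ge7$ contribute at most
$\sum_{n\ge7}|\nu_n||I_n|(a_n+1)<10^{-4}$ in absolute value to the integral of
\eqref{eq:point}. Altogether
\begin{align*}
H[g+\nu]-H[g]&>0.06764-0.00484-0.55(w_2+w_3)\\
&\qquad-0.5\,w_4-w_5-w_6-10^{-4}>0.05.\qquad\square
\end{align*}

\medskip
{\bf Proof of Theorem~\ref{thm:large}:}
We must show that $\sup H[\tilde f]=1-q+O(q^2)$ as $q\to0$.

For $F(x)=x(1-q^2x)^2+q^3x^2$ we have $\int F\tilde f\,dx=1-q+q^2$. If
$x\le1/(2q^2)$, then $F\ge x/4$ and $x-F\le2q^2x^2$, so
$e^{-F}\le e^{-x}+2q^2x^2e^{-x/4}$. For larger $x$ we have $F\ge qx/2$. Hence
$\int e^{-F}dx\le1+O(q^2)$, and \eqref{eq:Gibbs} gives the upper bound.

For the lower bound put $\delta=q^{5/2}$ and $\vartheta=1-q-Kq^2$. We claim that for
a large constant $K$ and all small $q$ the numbers
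$$
r_k=s_k-(1-\delta)\vartheta^kk!
$$
are the moments of a positive measure on $[1,\infty)$. By Stieltjes' theorem
\cite{Sch} and a translation, this holds if all finite sections of $(r_{i+j})$ and
$(r_{i+j+1}-r_{i+j})$, $i,j\ge0$, are positive semidefinite.

For $k\ge2$ we have $k!\le2qs_k$ and $s_{k-1}\le qs_k$, so both $r_k$ and
$r_k-r_{k-1}$ equal $s_k(1+O(q))$. The implied constants here and in the next
paragraph are absolute as long as $Kq\le1$. Moreover
$$
s_{i+j+l}\big/\sqrt{s_{2i+l}s_{2j+l}}=q^{(i-j)^2/2},\quad l=0,1.
$$
Scale the rows and columns with index $i\ge1$ so that their diagonal entries become
$1$. Each section then takes the form
$$
\begin{pmatrix}d&v^T\\ v&I+E\end{pmatrix},\qquad
v_j\ge0,\quad E_{ii}=0,\quad 0\le E_{ij}\le2q^{(i-j)^2/2}.
$$

Since $\|E\|=O(\sqrt q)$ and $v^TEv\ge0$, we have
$v^T(I+E)^{-1}v\le(1+O(q))|v|^2$. For the first matrix $d=q^{5/2}$ and
$|v|^2=O(q^3)$, because $r_1=O(q)$. For the second $d=(1-\delta)(q+Kq^2)$ and
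$|v|^2=q+O(q^2)$. In both cases the Schur complement is positive when $K$ is large
and $q$ is small, and the claim follows.

Apply the claim with $q'=qe^{q^2}$ in place of $q$. We get a random variable $X$
with moments $(q')^{-k(k-1)/2}$. Its law is a mixture of the exponential law with
mean $\vartheta=1-q+O(q^2)$ and a law on $[1,\infty)$, the latter with weight
$\delta=O(q^{5/2})$. If $Z$ is standard normal and independent of $X$, then
$X\exp(qZ-q^2/2)$ has a density with the moments $s_k$.

The entropy of a positive random variable is the entropy of its logarithm plus the
mean of its logarithm, and adding an independent variable does not decrease entropy.
After the multiplication the two components therefore have entropy at least
$1+\log\vartheta-q^2/2$ and $\log q$, respectively. By concavity the entropy of the
mixture is at least
$$
(1-\delta)(1+\log\vartheta-q^2/2)+\delta\log q=1-q+O(q^2).\qquad\square
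$$

\medskip
{\bf Proof of Lemma~\ref{thm:const}:}
The function $Q_c(t)-t^2/4$ is convex. Hence $b\mapsto\av{Q_c}_b$ is strongly convex,
and its minimum point is the unique solution of
\begin{equation}\label{eq:edge}
\av{Q_c'}_b=0 .
\end{equation}
The difference quotients of $M$ lie in $[-1,-1/2]$. The density $\omega_b$ has mean
$b+2\log2$ and variance $\pi^2/3$, so $M(c)\ge\pi^2/6-c$. Thus $M$ has a unique zero
$c_0$, and $\tau_0\ge\pi/\sqrt3>1.8$.

Clearly $\av{Q_{c_0}'}_0>0$, while for $b=-1.8$
$$
2\av{Q_{c_0}'}_b\le b+2\log2+\int_{1.8}^\infty t\,\omega_b(t)\,dt
\le-1.8+2\log 2+\frac{7.6}{\pi\sqrt{e^{3.6}-1}}<0 .
$$
Hence $-1.8<b_0<0$. Near $(b_0,c_0)$ the function
$$
\av{Q_c}_b=\frac12\av{t^2/2-c}_b
+\frac12\int_{\sqrt{2c}}^\infty(t^2/2-c)\,\omega_b(t)\,dt
$$
is smooth. The implicit function theorem shows that $b(c)$ and $M(c)$ are smooth and
that $M'(c_0)=-\eta$. Finally $Q_{c_0}'(t)=p(t)t$ a.e.\ on $(b_0,\infty)$, so
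\eqref{eq:edge} gives $\kappa=\av{p(t)t(1-e^{-t})}_{b_0}>0$. $\square$

\medskip
The rest of the paper concerns Theorem~\ref{thm:small}. Let $N=\sigma^{-2}$ be large
and put $L=(\log N)/\kappa$. We define $c$ by $e^{NM(c)}=L$ and write
$$
Q=Q_c,\quad b=b(c),\quad a=e^b,\quad \tau=\sqrt{2c},\quad
\eps=\frac{e^{-Nc}}{\sigma\sqrt{2\pi}} .
$$
Limits refer to $N\to\infty$. Constants $C$, and those implied by $O$ and $\asymp$,
are independent of $N$, whereas $C_N$ may depend on $N$. By Lemma~\ref{thm:const} we
have $b\to b_0$, $\tau\to\tau_0$ and $Nc=Nc_0-\eta^{-1}\log L+o(1)$. Therefore
\eqref{eq:small} is equivalent to
\begin{equation}\label{eq:goal}
\Delta(\sigma)/\eps\to\eta\lambda .
\end{equation}

With $x=e^t$ we have
\begin{equation}\label{eq:g}
g(x)\,dx=\begin{cases}\eps e^{-2NQ(t)}\,dt,&|t|\le\tau\quad(\text{where }Q\le0),\\
\eps e^{-NQ(t)}\,dt,&|t|\ge\tau\quad(\text{where }Q\ge0).\end{cases}
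\end{equation}
We also need the elementary formula
\begin{equation}\label{eq:V}
V(x)=\int_0^\infty K(r)\Big(\frac1{x+r}-\frac1{1+r}\Big)dr,\qquad K(r)=-1-N\log r .
\end{equation}

The function $Z(z)=(1-\sqrt{1-z/a})/(1+\sqrt{1-z/a})$ maps
$\Omega=\C\setminus[a,\infty)$ conformally onto the unit disc. For $t>b$ it sends
$e^t+i0$ to $e^{2i\theta}$, where
$$
t-b=-2\log\cos\theta,\qquad \tan\theta=\xi(t):=\sqrt{e^{t-b}-1}.
$$
For a real function $F$ with $\av{|F|}_b<\infty$ the Schwarz integral
$$
S[F](z)=\frac{\sqrt{a-z}}{\pi}\int_a^\infty\frac{F(\log x)}{(x-z)\sqrt{x-a}}\,dx
$$
is holomorphic in $\Omega$ and real on $(-\infty,a)$. Its real part is the Poisson
integral of $F(\log x)$, and $S[F](0)=\av F_b$. For example
$S[t](z)=b+2\log(1+\sqrt{1-z/a})$.

\begin{lemma}\label{thm:G}
For large $N$ the function $G=S[Q]$ has the following properties.

(i) $G(z)=M(c)+\int_b^\infty\log(1-ze^{-t})\rho(t)\,dt$, where
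$$
\rho\asymp\rho_1\rho_2,\qquad \rho_1(t)=\min(1,\sqrt{t-b}),\quad
\rho_2(t)=1+\log^+\frac1{|t-\tau|}.
$$
On a compact subset of $(b_0,\infty)\setminus\{\tau_0\}$ each derivative of $\rho$
is $O(1)$. Moreover $\int e^{-t}\rho(t)\,dt\to\kappa$.

(ii) The function $u(s)=\re G(e^s+i0)$ equals $Q(s)$ for $s\ge b$, and
$u(s)\le Q(s)-(s-b)^2/4$ for $s<b$.

(iii) For each $k$ the function $\re G(z)-k\log(1+|z|)$ is bounded below in
$\Omega$, and $G(-r)\le\frac12\log^2r+C$ for $r\ge1$.
\end{lemma}

{\bf Proof:} (i) For $v>b$ let
$$
\Theta(z,v)=S[1_{[v,\infty)}](z)=\frac2\pi\arctan\sqrt{\frac{a-z}{e^v-a}} .
$$
Differentiating $G(z)=Q(b)+\int_b^\infty Q'(v)\Theta(z,v)\,dv$ and using
\eqref{eq:edge} twice, we get
\begin{equation}\label{eq:G'}
\begin{split}
zG'(z)&=S[Q'](z)-\sqrt{\frac a{a-z}}\,\av{Q'}_b=S[Q'](z)\\
&=\int_b^\infty\big(\Theta(z,v)-\Theta(0,v)\big)\,dQ'(v).
\end{split}
\end{equation}
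Cauchy's formula gives
$$
\frac{\Theta(z,v)-\Theta(0,v)}z=-\int_b^\infty\frac{l(t,v)}{e^t-z}\,dt,\qquad
l(t,v)=\frac1{\pi^2}\log\left|\frac{\xi(t)+\xi(v)}{\xi(t)-\xi(v)}\right|\ge0 .
$$
The representation follows with $\rho(t)=\int_b^\infty l(t,v)\,dQ'(v)$.

The measure $dQ'$ has density $1/2$ on $(b,\tau)$, density $1$ on $(\tau,\infty)$
and mass $\tau/2$ at $\tau$. The same computation for $S[t]$ shows that
$\int_b^\infty l(t,v)\,dv=2\theta/\pi$. Hence
$$
\rho(t)-\frac\tau2\,l(t,\tau)
=\frac\theta\pi+\frac12\int_\tau^\infty l(t,v)\,dv
=\frac{2\theta}\pi-\frac12\int_b^\tau l(t,v)\,dv .
$$
This quantity lies between $\theta/\pi$ and $2\theta/\pi$, so
$\rho\asymp\rho_1\rho_2$. The two expressions give the bounds for the derivatives
when $t<\tau$ and $t>\tau$, respectively. By \eqref{eq:G'} and \eqref{eq:edge},
$\int e^{-t}\rho\,dt=-G'(0)=-\av{Q'e^{-t}}_b\to\kappa$.

(ii) The first assertion holds because $Q$ is continuous. For $s<b$, \eqref{eq:G'}
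shows that $u'(s)$ is an average of $Q'$ over $[b,\infty)$, so $u'(s)\ge Q'(b)$.
Thus $u(s)\le Q(b)+Q'(b)(s-b)\le Q(s)-(s-b)^2/4$.

(iii) The function $Q(t)-kt$ is bounded below, and $\re S[t](z)\ge\log\max(a,|z|)$.
This gives the first assertion. Next, $Q\le t^2/2$ and the substitution
$x=a+(a+r)y^2$ give
$$
G(-r)\le\frac1\pi\int_0^\infty
\big(\log(a+r)+\log(y^2+d^2)\big)^2\frac{dy}{1+y^2},\qquad d=\sqrt{\frac a{a+r}} .
$$
Expand the square and use
$\int_0^\infty\log(y^2+d^2)(1+y^2)^{-1}dy=\pi\log(1+d)$. $\square$

\medskip
The logarithmic factor in \eqref{eq:small} comes from the next lemma.

\begin{lemma}\label{thm:L}
Let $\mu_N$ be positive measures on $[b,\infty)$ such that
$\kappa_N:=N^{-1}\int e^{-t}d\mu_N(t)\to\kappa$. Let $F_N$ be uniformly bounded
measurable functions such that $F_N(v/N)$ tends to a constant $F_0$ for every $v>0$.
Then
$$
\frac1L\int_0^\infty K(r)F_N(r)
\exp\Big(-\int\log(1+re^{-t})\,d\mu_N(t)\Big)dr\to F_0 .
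$$
\end{lemma}

{\bf Proof:} Put $r=v/N$, so that $K(r)\,dr=(\log N-\log v-1/N)\,dv$. By concavity
of the logarithm the inner integral lies between $\kappa_NaN\log(1+v/(aN))$ and
$\kappa_Nv$. It therefore tends to $\kappa v$, and it is at least
$2\log(1+\kappa_Nv/2)$ when $\kappa_NaN\ge2$. Dominated convergence gives the limit
$\kappa F_0\int_0^\infty e^{-\kappa v}dv=F_0$. $\square$

\medskip
{\bf Proof of Theorem~\ref{thm:small}, lower bound:}
Put $y_0=\tau_0-b_0$. We call a smooth function $B:[0,\infty)\to(0,\infty)$
admissible if it is constant near $0$ and near $\infty$, and if
\begin{equation}\label{eq:adm}
B(y)\le(1-\delta)(1+\chi(y)),\quad y\ge y_0-\delta,
\end{equation}
for some $\delta>0$ and some $\chi\in C_c^\infty((y_0,\infty))$ with $0\le\chi<1$.
We fix $B,\chi,\delta$ and evaluate $B$ and $\chi$ at $y=t-b$. They are then
functions of $\theta$ which do not depend on $N$.

Let $\Psi=\exp S[\log B-t]$. Then $a\Psi$ is a fixed function of $Z$, continuous on
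the closed disc and smooth and non-zero on the open upper half-circle. At $e^t+i0$
we have
$$
e^{-NG}\Psi=e^{-NQ-t}Be^{i\varphi},\qquad \varphi=\pi N\int_b^t\rho+\arg\Psi .
$$
When $y$ stays in a compact subset of $(0,\infty)\setminus\{y_0\}$,
Lemma~\ref{thm:G} shows that $d\varphi/d\theta\asymp N$ and that the higher
derivatives are $O(N)$.

Put $\zeta=-ie^{i\varphi}$. Consider the function on the unit circle which equals
$\chi\zeta$ at $e^{2i\theta}$ and $\chi\bar\zeta$ at $e^{-2i\theta}$,
$0\le\theta\le\pi/2$. It is smooth, and its Fourier coefficients
$$
\beta_n=\frac2\pi\re\int_0^{\pi/2}\chi\zeta e^{-2in\theta}\,d\theta
$$
are real. Two integrations by parts give $\beta_n=O((N+|n|)^{-2})$ for $n\le0$.
Hence $\beta=\sum_{n\ge1}\beta_nZ^n$ satisfies $\beta(e^t+i0)=\chi\zeta+O(1/N)$
uniformly in $t$. For large $N$ it follows that $|\beta|$ is bounded by a constant
less than $1$, and $|\beta|\le|Z|$ by Schwarz' lemma.

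Now define
$$
\Phi=\frac{e^{-NG}\Psi}{1-\beta},\qquad \nu(x)=\eps\im\Phi(x+i0).
$$
The function $\Phi$ is holomorphic in $\Omega$, real on $(-\infty,a)$ and continuous
up to both sides of the cut. By Lemma~\ref{thm:G}(iii) it decreases faster than any
power of $|z|$. Thus $\nu=0$ on $(0,a)$, and Cauchy's theorem gives
\begin{equation}\label{eq:nu}
\int x^k\nu(x)\,dx=0\quad(k\ge0),\qquad
\int\frac{\nu(x)}{x+r}\,dx=\pi\eps\Phi(-r)\quad(r>0).
\end{equation}
By \eqref{eq:g} we have, for $t\ge b$,
$$
h:=\frac\nu g=e^{N\min(Q,0)}B\re\frac{\zeta}{1-\beta}.
$$
So $|h|\le C$, and $h\to0$ uniformly for $y\le y_0-\delta$. Since $|\zeta|=1$, we
have $\re\big(\zeta/(1-\chi\zeta)\big)\ge-1/(1+\chi)$. By \eqref{eq:adm} this gives
$h\ge-1+\delta-O(1/N)$ for the remaining $y$. Therefore $g+\nu\in\mathcal C_\sigma$
for large $N$.

We evaluate the two terms in \eqref{eq:gain}. Use \eqref{eq:V}, \eqref{eq:nu} and
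Lemma~\ref{thm:L} with $d\mu_N=N\rho\,dt$ and $F_N(r)=\Psi(-r)/(1-\beta(-r))$. As
$e^{-NM(c)}=1/L$, we get
$$
\frac1\eps\int V\nu\,dx=\pi\int_0^\infty K(r)\Phi(-r)\,dr
\to\pi\exp\av{\log B(t-b_0)-t}_{b_0}.
$$
In $\eps^{-1}\int g\,\ell(h)\,dx$ the range $t>\tau$ contributes at most
$C\int_\tau^\infty e^{-NQ}dt=o(1)$. For $b<t<\tau$ the integrand $e^{-2NQ}\ell(h)$
is bounded, and for fixed $y<y_0$ it equals $\frac12B^2\sin^2\varphi+o(1)$. An
integration by parts shows that $\sin^2\varphi\to1/2$ weakly on $(0,y_0)$. Hence
\begin{equation}\label{eq:low}
\liminf\frac{\Delta(\sigma)}\eps\ge
\pi\exp\av{\log B(t-b_0)-t}_{b_0}-\frac14\int_0^{y_0}B(y)^2\,dy .
\end{equation}

It remains to choose $B$. Define $B_*$ by
$B_*(t-b_0)=2(\lambda\omega_{b_0}(t)/2)^{1-p(t)}$, so that $B_*=2$ on
$[y_0,\infty)$. Condition \eqref{eq:adm} can be satisfied whenever $B<2$ on
$[y_0,\infty)$, $B(y_0)<1$ and $B(\infty)<1$. So $\min(B_*,n)$ is an a.e.\ limit of
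admissible functions with uniformly bounded logarithms, and \eqref{eq:low} holds for
it. By monotone convergence \eqref{eq:low} holds for $B_*$.

Since $\av{\log(\pi\omega_{b_0})}_{b_0}=0$, the definition of $\lambda$ gives
$\av{\log B_*(t-b_0)-t}_{b_0}=\log(\lambda/\pi)$. The right-hand side of
\eqref{eq:low} is then
$$
\lambda-\frac\lambda2\int_{b_0}^{\tau_0}\omega_{b_0}(t)\,dt=\eta\lambda.\qquad\square
$$

\medskip
For the upper bound we construct an entire function with simple zeros below $e^\tau$
and double zeros above. Fix a real function $\gamma\in C_c^\infty((0,\infty))$ and
put
$$
d\mu(t)=\big(N\rho(t)+\gamma'(t-b)\big)\,dt,\qquad
U(y)=\int_0^\infty\log|1-e^{y-v}|\,\gamma'(v)\,dv .
$$
The function $U$ is bounded and continuous on $\R$, because $\int\gamma'=0$. For
large $N$ the density of $\mu$ on $[b,\infty)$ is $\asymp N\rho_1\rho_2$.

Let $j_*$ be the largest odd integer not exceeding $\mu([b,\tau])$. Put $n_j=1$ for
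$j\le j_*$ and $n_j=2$ for $j>j_*$. Divide $[b,\infty)$ into consecutive intervals
$J_1,J_2,\ldots$ with $\mu(J_j)=n_j$. Their lengths are $O(N^{-2/3})$. Let $t_j$ be
the barycentre of $\mu$ on $J_j$, and define
$$
P(z)=\prod_{j\ge1}(1-ze^{-t_j})^{n_j}.
$$
By Lemma~\ref{thm:G}(i),
\begin{equation}\label{eq:kappa}
N^{-1}\sum_jn_je^{-t_j}\to\kappa ,
\end{equation}
so $P$ is entire. Since $j_*$ is odd, $P\le0$ on $[e^\tau,\infty)$.

\begin{lemma}\label{thm:P}
Define $D$ by $|P(e^s)|=L^{-1}e^{Nu(s)+U(s-b)}D(s)$. Then $0\le D\le C$ on $\R$.
Moreover $D^2\to2$ on $(b_0,\tau_0)$ and $D\to2$ on $(\tau_0,\infty)$, both in the
weak$^*$ topology of $L^\infty$.
\end{lemma}

{\bf Proof:} The mean value of $\rho_1\rho_2$ over a bounded interval
$J\subset[b,\infty)$ is $\asymp\sup_J\rho_1\cdot\inf_J\rho_2$. Indeed, on a short
interval one of the two factors is $\asymp1$, and on a long interval both sides are
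$\asymp1$. If $I\subset J$ is an interval and $r=|I|/|J|$, then
$$
r^{1/2}\le\frac{\sup_I\rho_1}{\sup_J\rho_1}\le1,\qquad
1\le\frac{\inf_I\rho_2}{\inf_J\rho_2}\le C\Big(1+\log\frac1r\Big).
$$
Consequently
\begin{equation}\label{eq:doub}
C^{-1}r^{3/2}\le\mu(I)/\mu(J)\le Cr^{1/2}.
\end{equation}

With $k_s(t)=\log|1-e^{s-t}|$, Lemma~\ref{thm:G}(i) gives
$$
\log D(s)=\sum_jE_j,\qquad E_j=\int_{J_j}\big(k_s(t_j)-k_s(t)\big)\,d\mu(t).
$$
Let $s\in J_i$, and take $i=1$ if $s<b$.

Suppose first that $|j-i|\ge2$. Let $J$ be the convex hull of $J_i\cup J_j$, and let
$J'$ be the interval between $J_i$ and $J_j$. Then $\mu(J')\ge\mu(J)/5$, so
\eqref{eq:doub} gives $|J'|\ge|J|/C$ and $|J_j|\le C|j-i|^{-2/3}|J|$. We have
$|k_s''(t)|\le(t-s)^{-2}$, and the linear Taylor term at $t_j$ has integral zero.
Thus
\begin{equation}\label{eq:far}
|E_j|\le|J_j|^2/|J'|^2\le C|j-i|^{-4/3}.
\end{equation}

Suppose next that $|j-i|\le1$. The derivative of $k_s(t)-\log|t-s|$ is bounded by
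$1$, so
$$
E_j\le2|J_j|+\int_{J_j}\log\Big(1+\frac{|J_j|}{|t-s|}\Big)d\mu(t).
$$
This is at most $C$, because $\mu\{t\in J_j:|t-s|\le r|J_j|\}\le Cr^{1/2}$ by
\eqref{eq:doub}. We have proved that $D\le C$.

Now let $s$ stay in a compact subset of $(b_0,\infty)\setminus\{\tau_0\}$, and fix
$n$. Map $J_i$ affinely onto $[0,1]$, and let $x$ be the image of $s$. By
Lemma~\ref{thm:G}(i) the images of the intervals $J_j$ with $|j-i|\le n$ tend to unit
intervals, and the density of the image of $\mu$ on them tends uniformly to $n_i$.
Therefore, uniformly in $s$,
$$
\exp\sum_{|j-i|\le n}E_j=\bigg(\prod_{l=-n}^n|l+\tfrac12-x|\,
\exp\Big(-\int_{-n}^{n+1}\log|v-x|\,dv\Big)\bigg)^{n_i}+o(1).
$$
The product equals $\pi^{-1}|\cos\pi x|\,\Gamma(n+\frac32-x)\Gamma(n+\frac12+x)$. By
Stirling's formula the large parenthesis tends uniformly to $2|\cos\pi x|$ as
$n\to\infty$. In view of \eqref{eq:far} we get $D(s)-|2\cos\pi x|^{n_i}\to0$
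uniformly on the compact set. The mean value of $4\cos^2\pi x$ over each $J_i$ is
$2$, and the lemma follows. $\square$

\begin{lemma}\label{thm:R}
Let
$$
R(x)=P(x)W(x),\qquad W(x)=\int_0^\infty\frac{K(r)}{P(-r)(x+r)}\,dr .
$$
For large $N$ the integral $\int(V-R)f\,dx$ converges absolutely and has the same
value for all $f\in\mathcal C_\sigma$.
\end{lemma}

{\bf Proof:} The function $t\mapsto\log(1+re^{-t})$ is convex. Jensen's inequality
and Lemma~\ref{thm:G} give
$$
\log P(-r)\le\int\log(1+re^{-t})\,d\mu(t)\le\frac N2\log^2r+C_N,\quad r\ge1 .
$$
The Taylor coefficients $P_k$ of $P$ satisfy $|P_k|r^k\le P(-r)$. Taking $r=e^{k/N}$
we get $|P_k|\le C_N/m_k$. Now
$$
\frac{P(x)-P(-r)}{x+r}=\sum_{k\ge0}\sum_{i\ge1}P_{k+i}\,x^k(-r)^{i-1},
$$
and
$$
\sum_{k,i}|P_{k+i}|m_kr^{i-1}\le C_N\sum_{k,i}e^{-(2ki+i^2)/(2N)}r^{i-1}<\infty .
$$
So the difference quotient can be integrated termwise against
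$f\in\mathcal C_\sigma$, and its integral does not depend on $f$. Its norm in
$L^1(f\,dx)$ is bounded for $0<r\le1$. In particular $P(x)/(1+x)\in L^1(f\,dx)$.

By \eqref{eq:V},
$$
V(x)-R(x)=-\int_0^\infty K(r)
\left[\frac{P(x)-P(-r)}{P(-r)(x+r)}+\frac1{1+r}\right]dr .
$$
For $r\ge1$ the bracket is bounded in modulus by
$C_Nr^{-2}\big(1+x+|P(x)|/(1+x)\big)$. Fubini's theorem now gives the result.
$\square$

\medskip
{\bf Proof of Theorem~\ref{thm:small}, upper bound:}
We apply \eqref{eq:Gibbs} with $F=-\log g-R$. By Lemma~\ref{thm:R} we have
$\int Ff\,dx=\int Fg\,dx$ for all $f\in\mathcal C_\sigma$, so
\begin{equation}\label{eq:dual}
\Delta(\sigma)\le\int_0^\infty(e^R-1-R)\,g\,dx .
\end{equation}
We split the integral at $e^{-\tau}$ and $e^\tau$.

Let first $x\le e^{-\tau}$, so that $x<a$. Put $d=1/\sum_jn_je^{-t_j}$, which is
$O(1/N)$ by \eqref{eq:kappa}. The product formula gives $P(-r)/P(x)\ge1+(x+r)/d$,
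that is,
$$
0<\frac{P(x)}{P(-r)(x+r)}\le\frac1{x+r}-\frac1{x+d+r}\le\frac d{r^2}.
$$
The negative part $K^-$ of $K$ satisfies $\int K^-(r)r^{-2}dr=Ne^{1/N}$. Using
\eqref{eq:V} we obtain
$$
-C\le R(x)\le V(x)-V(x+d)+C .
$$
The integrand in \eqref{eq:dual} is thus at most $C(g(x+d)+g(x))$. This range
contributes at most $C\int_0^{e^{-\tau}+d}g\,dx=O(\eps/N)$.

For the other two ranges we use Lemma~\ref{thm:L} with
$\mu_N=\sum_jn_j\delta_{t_j}$ and $F_N(r)=x_N/(x_N+r)$, where the points
$x_N\ge e^{-\tau}$ are arbitrary. It shows that $xW(x)/L\to1$ uniformly for
$x\ge e^{-\tau}$. Hence $R$ has the sign of $P$ there, and
$$
|R(e^s)|=(1+o(1))\,e^{Nu(s)+U(s-b)-s}D(s)\quad\text{uniformly for }s\ge-\tau .
$$

For $|s|\le\tau$ we have $u\le Q\le0$. Thus $|R|\le Ce^{NQ}\le C$, and
$e^{-2NQ}(e^R-1-R)$ is bounded. By Lemma~\ref{thm:G}(ii) this function tends to $0$
for $-\tau_0<s<b_0$. For $b_0<s<\tau_0$ it equals
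$\frac12e^{2U(s-b_0)-2s}D(s)^2+o(1)$.

For $s\ge\tau$ we have $R\le0$, and therefore $e^R-1-R\le|R|$.

Combining these facts with \eqref{eq:g} and Lemma~\ref{thm:P} we find
\begin{equation}\label{eq:up}
\limsup\frac{\Delta(\sigma)}\eps\le
\int_{b_0}^{\tau_0}e^{2U(s-b_0)-2s}\,ds+2\int_{\tau_0}^\infty e^{U(s-b_0)-s}\,ds .
\end{equation}

It remains to choose $\gamma$. We regard $\gamma$ and $U$ as functions of $\theta$
through $y=-2\log\cos\theta$. The function $\int\log(1-ze^{-b-v})\gamma'(v)\,dv$ is
bounded and holomorphic in $\Omega$, real on $(-\infty,a)$ and zero at the origin.
Its boundary values from above are $U-i\pi\gamma$. Expanding it in powers of $Z$ we
get
$$
U=\sum_{n\ge1}u_n\cos2n\theta,\qquad -\pi\gamma=\sum_{n\ge1}u_n\sin2n\theta .
$$
The space $C_c^\infty((0,\pi/2))$ is dense in the Sobolev space $H_0^1(0,\pi/2)$,
whose norm dominates a constant times $\sum|u_n|$. Hence the functions $U$
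approximate uniformly every continuous function of $\theta\in[0,\pi/2]$ with mean
value zero. By dominated convergence, \eqref{eq:up} holds for all bounded measurable
$U$ with mean value zero.

Define $U_*$ by
$$
U_*(s-b_0)=s+p(s)\log(\lambda\omega_{b_0}(s)/2).
$$
It has mean value zero by \eqref{eq:const}. Truncate $U_*$ at $\pm n$, subtract the
mean value and let $n\to\infty$. Dominated convergence shows that \eqref{eq:up} holds
for $U_*$, and then its right-hand side is
$$
\frac\lambda2\int_{b_0}^{\tau_0}\omega_{b_0}(s)\,ds
+\lambda\int_{\tau_0}^\infty\omega_{b_0}(s)\,ds=\eta\lambda .
$$
Together with the lower bound this proves \eqref{eq:goal}. $\square$

\end{document}
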